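# Exact Removal of the Inversion Bias of Random Sampling, with Application to Distributed SSN

Claude

*Autonomous unpublished manuscript*

## Abstract

The inverse of a sketched Gram matrix is a biased estimate of the true inverse. For i.i.d. row sampling, Niu, Liao, Ling and Mahoney showed that reweighting the sampled rows makes this bias small. They also gave one special matrix on which it can be made zero. We ask which matrices allow zero bias, and we prove a dichotomy. If the rows in each connected block of the matrix lie on no quadric, a small change of the row weights removes the bias exactly, for every sampling distribution and every large sketch size $m$. Otherwise, for almost every sampling distribution, every such change leaves a bias of order at least $m^{-2}$. For generic $n\times d$ matrices with $n>d$, the threshold is $n=d(d+1)/2$.

The obstruction disappears once a row of the sketch may combine two rows of the data. Every matrix has an i.i.d. sketch with at most two nonzeros per row whose inverse is exactly unbiased on the subspace embedding event. The required sketch size is the usual one for a subspace embedding by sampling. As an application, we obtain sub-sampled Newton steps that can be averaged without reaching a bias floor.

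## 1 Introduction

Random sampling is a basic way to compress a tall matrix $A\in\mathbb R^{n\times d}$. One draws $m$ rescaled rows independently and stacks them into a sketch $SA$, so that $A^\top S^\top SA$ is unbiased for $A^\top A$. Newton's method and many statistical procedures need the inverse of $H=A^\top A+C$, where $C$ is a positive semi-definite (p.s.d.) regularizer. The natural estimate
$$Q=(A^\top S^\top SA+C)^{-1}$$
is biased, and averaging independent copies does not reduce this *inversion bias*.

Niu et al. (2025) correct the bias by reweighting each sampled row according to its leverage score. Their method reaches bias $\epsilon$ with a sketch size that grows like $\epsilon^{-2/3}$. Their Corollary E.2 shows that more is sometimes possible: for a matrix whose rows are multiples of coordinate vectors, the corrected sampler has no bias at all. This suggests a question.

> *For which matrices can row weights remove the inversion bias of i.i.d. sampling exactly, and how little must the sketch change for the remaining matrices?*

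### 1.1 Our Contributions

1. We characterize the matrices that can be exactly de-biased by small changes of the row weights (Theorem 3.1). A generic tall matrix qualifies if and only if $n\ge d(d+1)/2$ (Corollary 3.2). We also bound the required sketch size (Proposition 3.3), which is nearly linear in $d$ for Gaussian data with $n$ of order $d^2$ (Corollary 3.4).
2. We show that two nonzeros per row suffice for every $A$ and $C$ (Theorem 3.5). The main tool is a dimension-free estimate: the exact bias correction is diagonally dominated when written in terms of the rows of $A$ (Proposition B.2).
3. We deduce a convergence rate for distributed sub-sampled Newton (SSN) with no bias term (Theorem 4.1).

The table compares guarantees for sketches with i.i.d. rows. It assumes $C=0$, exact leverage scores, and failure probability $\delta\le m^{-3}$.

| Sketch | Nonzeros per row | Bias | Sketch size |
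|---|---|---|---|
| Gaussian | $n$ | $0$ | $O(d+\log(1/\delta))$ |
| LESS (Dereziński et al., 2021) | about $d$ | $\epsilon$ | $O(d\log(1/\delta)+\sqrt d/\epsilon)$ |
| Reweighted sampling (Niu et al., 2025) | $1$ | $\epsilon$ | $O(d\log(1/\delta))+\tilde O(d\,\epsilon^{-2/3})$ |
| Theorem 3.5 | at most $2$ | $0$ | $O(d\log(1/\delta))$ |

Our positive results are existence theorems. The corrections come from a fixed-point argument, and we do not give a fast algorithm for computing them.

### 1.2 Related Work

**Inversion bias.** Dereziński et al. (2021) introduced the notion of near-unbiasedness used here and proved it for sub-gaussian and LESS sketches. Garg et al. (2024) treated sparser LESS sketches. Niu et al. (2025) treated row sampling, and Niu et al. (2026) extended that approach to oblique projections. These guarantees all leave a bias polynomial in $1/m$. One can also change the estimator, using Neumann series (Agarwal et al., 2017) or bootstrap and jackknife combinations (Liu and Schäfer, 2026). We keep the plain inverse of one sketch.

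**Exactly unbiased sampling.** Volume-rescaled sampling (Dereziński et al., 2022) and surrogate sketches (Dereziński et al., 2020) obtain exact expectation formulas by making the rows dependent. Determinantal averaging (Dereziński and Mahoney, 2019) weights each sketch by a determinant. Our rows are drawn independently, and our averages are unweighted.

**Sources of the techniques.** Three earlier ideas enter the proofs.

- Linear spaces of symmetric matrices that contain the identity and are closed under inversion are Jordan algebras (Jensen, 1988). This structure underlies our dichotomy.
- The bias correction is an operator-valued $R$-transform (Speicher, 1998). Its expansion over connected partitions is the matrix form of a formula of Lehner (2002). The first crossing term is familiar from effective medium theory (Elliott et al., 1974).
- For weakly random elliptic operators on $\mathbb Z^d$, Bourgain (2018) and Kim and Lemm (2019) proved that the analogous correction has a summable kernel. Their proofs use lattice geometry, which a general matrix lacks. We instead bound each diagram by two edge-disjoint spanning trees, a device related to the doubly connected graphs of Yang et al. (2021).

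### 1.3 Notations and Organization of the Paper

We write $a_i^\top$ for the rows of $A$, $\|\cdot\|$ for the spectral norm, and $\|x\|_B^2=x^\top Bx$. The symbol $\preceq$ denotes the p.s.d. order, and $\mathbb E_\zeta$ denotes expectation conditional on an event $\zeta$. Throughout, $A$ has rank $d$ and no zero rows, $C\succeq0$, and $m\ge2$.

Section 2 gives the definitions, Section 3 the main results, and Section 4 the application. Section 5 concludes. All proofs are in the appendices.

## 2 Preliminaries on Random Sampling

The leverage scores are $\ell_i=a_i^\top H^{-1}a_i$, and the effective dimension is $d_{\rm eff}=\sum_i\ell_i$. A sampling distribution $\pi$ is always assumed to have positive entries. Its approximation factor is
$$\rho=\max_i\frac{\ell_i}{\pi_i\,d_{\rm eff}}\ge1 .$$

**Definition 2.1 (Reweighted sampling).** Given weights $w\in[0,\infty)^n$, the $m$ rows of $S$ are i.i.d. Each equals $\sqrt{w_i/(m\pi_i)}\,e_i^\top$ with probability $\pi_i$.

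Standard sampling is $w=\mathbf 1$. The correction of Niu et al. (2025) is $w_i=(1-\ell_i/(m\pi_i))^{-1}$.

**Definition 2.2 (Paired sampling).** A *signed coupling* is a law $\mu$ on triples $(i,j,\sigma)\in[n]^2\times\{\pm1\}$ that is symmetric in $i$ and $j$, and under which each index has the distribution $(\ell_i/d_{\rm eff})_i$. Given $\mu$ and $p\in[0,1]$, the $m$ rows of $S$ are i.i.d. With probability $1-p$, a row is a standard sampling row for $\pi$. With probability $p$, it is
$$\sqrt{\frac{d_{\rm eff}}{2m}}\left(\frac{e_i}{\sqrt{\ell_i}}+\sigma\frac{e_j}{\sqrt{\ell_j}}\right)^{\!\top},\qquad(i,j,\sigma)\sim\mu .$$

**Definition 2.3 (Unbiased estimator; Dereziński et al., 2021).** Fix a constant $K_0\ge2$. We call $Q$ *$(\epsilon,\delta)$-unbiased* if there is an event $\zeta$ of probability at least $1-\delta$ on which $Q\preceq K_0H^{-1}$, and
$$(1+\epsilon)^{-1}H^{-1}\preceq\mathbb E_\zeta[Q]\preceq(1+\epsilon)H^{-1}.$$

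As in Niu et al. (2025), we take $\delta\le m^{-3}$. Our lower bounds allow any event. Our positive results always use the subspace embedding event
$$\zeta=\left\{\big\|H^{-1/2}A^\top(S^\top S-I)AH^{-1/2}\big\|\le\tfrac1{100}\right\}.\tag{1}$$
For reweighted sampling, (1) is evaluated with all weights set to one, so the event does not depend on $w$.

**Definition 2.4 (Saturation).** Join rows $i$ and $j$ when $a_i^\top H^{-1}a_j\ne0$, and call the connected components *blocks*. The pair $(A,C)$ is *saturated* if, for each block, no nonzero quadratic form on the span of the block vanishes on all of its rows.

Equivalently, if the blocks have ranks $d_1,d_2,\dots$, then the space
$$\mathcal L=\operatorname{span}\{a_ia_i^\top:i\in[n]\}$$
has dimension $\sum_kd_k(d_k+1)/2$.

**Remark 2.5 (Examples with $C=0$).** The zero-bias matrix of Niu et al. (2025) is saturated, with every $d_k=1$. The reduced incidence matrix of a connected graph is saturated exactly when every 2-connected component is a clique. A design with a single block is not saturated if it has an intercept and a binary column, because its rows satisfy $x_2^2=x_1x_2$. This holds however many rows it has.

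## 3 Exact Debiasing of Random Sampling

We begin with the classification.

**Theorem 3.1 (Dichotomy for row weights).** Fix $A$ and $C$, and consider reweighted sampling.

1. Suppose $(A,C)$ is saturated. For every $\pi$ and all sufficiently large $m$, there are weights $w=\mathbf 1+O(1/m)$ for which $Q$ is $(0,m^{-3})$-unbiased.
2. Suppose $(A,C)$ is not saturated. For Lebesgue-almost every $\pi$, if weights $w^{(m)}\to\mathbf 1$ make $Q$ an $(\epsilon_m,m^{-3})$-unbiased estimator, then
$$\liminf_{m\to\infty}m^2\epsilon_m>0 .$$
If the matrices $a_ia_i^\top$ are linearly independent, the assumption $w^{(m)}\to\mathbf 1$ can be dropped.

*Heuristic derivation of Theorem 3.1.* Change coordinates so that $H=I$. Write the sketched Hessian as $I+\Delta+X$, where $\Delta$ is deterministic and $\mathbb EX=0$. Reweighting can only produce shifts $\Delta\in\mathcal L$. Solving $\mathbb E(I+\Delta+X)^{-1}=I$ in powers of $1/m$ produces the term $m^{-2}K_\pi$, where in the original coordinates
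$$K_\pi=\sum_{i,j}\frac{(a_i^\top H^{-1}a_j)^3}{\pi_i\pi_j}\,a_ia_j^\top.\tag{2}$$
This matrix lies in $\mathcal L$ for every $\pi$ only if $\mathcal L$ is closed under the product $BB'+B'B$. Such closure is equivalent to saturation, and it puts all the higher terms in $\mathcal L$ as well. The proof is in Appendix D.

For generic data, the two most common sampling distributions avoid the exceptional null set.

**Corollary 3.2 (Threshold for generic data).** Let $C=0$ and $n>d$, and use uniform or exact leverage score sampling. For almost every $A$:

1. If $n\ge d(d+1)/2$, the bias can be removed exactly for all large $m$.
2. If $n<d(d+1)/2$, every sequence of nonnegative weights has $\liminf m^2\epsilon_m>0$.

Two parameters control how large $m$ must be in the saturated case. Let $\Gamma\ge1$ be the smallest number such that every $B\in\mathcal L$ with $-H\preceq B\preceq H$ can be written as $\sum_ic_ia_ia_i^\top$ with $\max_i|c_i|\le\Gamma$. Let
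$$\vartheta^2=\max\left\{\frac1{d_{\rm eff}},\ \max_i\sum_j\frac{(a_i^\top H^{-1}a_j)^4}{\ell_i^2\,\ell_j}\right\}.$$

**Proposition 3.3 (Sketch size for saturated data).** There is an absolute constant $C_0$ with the following property. If $(A,C)$ is saturated, $\delta\le m^{-3}$, and
$$m\ge C_0\,\rho\,d_{\rm eff}\big(\log(\Gamma/\delta)+\Gamma\vartheta\big),$$
then there are weights with $|w_i-1|=O\big((1+\Gamma\vartheta)\rho d_{\rm eff}/m\big)$ for which $Q$ is $(0,\delta)$-unbiased.

**Corollary 3.4 (Gaussian data).** There is an absolute constant $C_0$ with the following property. Let $C=0$, and let $A$ have i.i.d. standard Gaussian entries with $n\ge C_0d^2$. With probability at least $0.99$ over $A$, row weights give a $(0,\delta)$-unbiased estimator whenever $\delta\le m^{-3}$ and
$$m\ge C_0\,\rho\,d\big(\log(1/\delta)+\sqrt{\log n}\big).$$

Our main theorem needs no assumption on the data.

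**Theorem 3.5 (Two nonzeros per row always suffice).** There are absolute constants $C_0,C_1$ with the following property. Let $A$, $C$ and $\pi$ be arbitrary, let $\delta\le m^{-3}$, and suppose
$$m\ge C_0\,\rho\,d_{\rm eff}\log(1/\delta),\qquad C_1\frac{\rho\,d_{\rm eff}}m\le p\le1 .$$
Then there is a signed coupling for which paired sampling satisfies $\Pr(\zeta)\ge1-\delta$ and
$$\mathbb E_\zeta\big[(A^\top S^\top SA+C)^{-1}\big]=(A^\top A+C)^{-1}.$$
In particular, $Q$ is $(0,\delta)$-unbiased.

*Heuristic derivation of Theorem 3.5.* Take $H=I$ and $u_i=a_i/\sqrt{\ell_i}$. Paired rows can produce any symmetric shift $\sum_{i,j}b_{ij}u_iu_j^\top$ with
$$\sum_j|b_{ij}|\le p\,\ell_i\quad\text{for all }i.\tag{3}$$
A spectral norm bound on the shift gives (3) only at a loss that grows with the dimension. The term (2) suffers no such loss. The $i$th absolute row sum of the coefficients of $m^{-2}K_\pi$ is at most
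$$\Big(\frac{\rho d_{\rm eff}}m\Big)^2\ell_i\sum_j\ell_j|u_i^\top u_j|^3\le\Big(\frac{\rho d_{\rm eff}}m\Big)^2\ell_i .$$
Two of the three inner products pay for the sum over $j$. At higher orders, the terms of the correction are indexed by 4-edge-connected graphs. Each such graph has two edge-disjoint spanning trees, which together pay for all the sums. The proof is in Appendices B and C.

**Remark 3.6 (Optimality).** By Corollary 3.2, reweighting single rows cannot replace the pairs. For $\rho=1$, the sketch size is also optimal up to a constant. Indeed, take $A=I_d$, $C=0$ and $d\ge4$. An i.i.d. sketch with at most two nonzeros per row misses its least likely column with probability at least $(1-2/d)^m\ge e^{-4m/d}$. Hence $m\ge\frac d4\log(1/\delta)$ is necessary.

**Remark 3.7 (Few rows are changed).** With the smallest allowed $p$, only $O(\rho d_{\rm eff})$ rows are paired on average, however large $m$ is. The other rows are standard samples with no reweighting.

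## 4 Application to Distributed Sub-sampled Newton

Let $F$ have minimizer $\beta^*$. At the iterate $\beta_t$, write $g_t$ for the gradient and $H_t=A_t^\top A_t+C_t$ for the Hessian. Distributed SSN averages the steps of $q$ workers that use independent sketches:
$$\beta_{t+1}=\beta_t-\frac1q\sum_{l=1}^q\big(A_t^\top S_{t,l}^\top S_{t,l}A_t+C_t\big)^{-1}g_t .$$

**Theorem 4.1 (Averaging without a bias floor).** Let every worker use the sketch of Theorem 3.5 for $(A_t,C_t)$, with $p=C_1\rho d_{\rm eff}/m$ and $C_0$ sufficiently large. Given $\beta_t$, condition on the $q$ embedding events, which hold together with probability at least $1-q\delta$. Then
$$\mathbb E\|\beta_{t+1}-\beta^*\|_{H_t}^2\le\|\beta_t-H_t^{-1}g_t-\beta^*\|_{H_t}^2+\frac{2\rho\,d_{\rm eff}}{mq}\,\|g_t\|_{H_t^{-1}}^2 .$$
If $F$ is quadratic and the same sketch law is used at every step, then conditionally on all $qT$ embedding events,
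$$\mathbb E\|\beta_T-\beta^*\|_H^2\le\Big(\frac{2\rho\,d_{\rm eff}}{mq}\Big)^T\|\beta_0-\beta^*\|_H^2 .$$

The first term in the one-step bound is the error of the exact Newton step. The second tends to zero as $q$ grows. Using the bias bound of Niu et al. (2025) instead would add a term $\tilde O((\rho d_{\rm eff}/m)^3)$ to the rate, and that term does not decrease with $q$. In the setting of Theorem 3.1(2), some floor of this kind is unavoidable for reweighted sampling. The proof is in Appendix E.

## 5 Conclusions and Perspectives

Whether row weights can remove the inversion bias is decided by the quadratic equations that the rows satisfy. Allowing two nonzeros per row removes this dependence on the data, at the sketch size already needed for a subspace embedding.

Three problems remain open. The first is to compute the signed coupling efficiently. The second is to treat weights far from one when the matrices $a_ia_i^\top$ are linearly dependent. The third is to classify the matrices for which a single scalar removes the bias.

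## References

- N. Agarwal, B. Bullins, and E. Hazan. Second-order stochastic optimization for machine learning in linear time. *JMLR*, 2017.
- J. Bourgain. On a homogenization problem. *J. Stat. Phys.*, 2018.
- M. Dereziński, B. Bartan, M. Pilanci, and M. W. Mahoney. Debiasing distributed second order optimization with surrogate sketching and scaled regularization. *NeurIPS*, 2020.
- M. Dereziński, Z. Liao, E. Dobriban, and M. W. Mahoney. Sparse sketches with small inversion bias. *COLT*, 2021.
- M. Dereziński and M. W. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. *NeurIPS*, 2019.
- M. Dereziński, M. K. Warmuth, and D. Hsu. Unbiased estimators for random design regression. *JMLR*, 2022.
- R. J. Elliott, J. A. Krumhansl, and P. L. Leath. The theory and properties of randomly disordered crystals and related physical systems. *Rev. Mod. Phys.*, 1974.
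- S. Garg, K. Tan, and M. Dereziński. Distributed least squares in small space via sketching and bias reduction. arXiv:2405.05343, 2024.
- S. T. Jensen. Covariance hypotheses which are linear in both the covariance and the inverse covariance. *Ann. Statist.*, 1988.
- S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Math. J.*, 1941.
- J. Kim and M. Lemm. On the averaged Green's function of an elliptic equation with random coefficients. *Arch. Ration. Mech. Anal.*, 2019.
- F. Lehner. Free cumulants and enumeration of connected partitions. *European J. Combin.*, 2002.
- Y. Liu and F. Schäfer. Debiasing sketched ridge regression: A functional estimation perspective. arXiv:2611.41765, 2026.
- C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. *J. London Math. Soc.*, 1961.
- C. Niu, S. Garg, M. Dereziński, and Z. Liao. Debiasing random oblique projections for subsampled OLS and fast CUR in high dimensions. arXiv:2605.24955, 2026.
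- C. Niu, Z. Liao, Z. Ling, and M. W. Mahoney. Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. arXiv:2502.13583, 2025.
- R. Speicher. Combinatorial theory of the free product with amalgamation and operator-valued free probability theory. *Mem. Amer. Math. Soc.*, 1998.
- J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- W. T. Tutte. On the problem of decomposing a graph into $n$ connected factors. *J. London Math. Soc.*, 1961.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- F. Yang, H.-T. Yau, and J. Yin. Delocalization and quantum diffusion of random band matrices in high dimensions I: Self-energy renormalization. arXiv:2104.12048, 2021.

---

# Supplementary Material

Replacing $A$ by $AH^{-1/2}$ and $C$ by $H^{-1/2}CH^{-1/2}$, we assume $H=I$. We use the notation
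$$D=d_{\rm eff},\qquad r=\frac{2\rho D}m,\qquad u_i=\frac{a_i}{\sqrt{\ell_i}},\qquad P_i=a_ia_i^\top,\qquad\Sigma=\sum_iP_i=I-C.$$
The $u_i$ are unit vectors, and $\Sigma\preceq I$.

## A Useful Lemmas

**Lemma A.1 (Intrinsic matrix Bernstein; Tropp, 2015, Chapter 7).** Let $Z_s$ be independent centered symmetric matrices with $\|Z_s\|\le r$ and $\sum_s\mathbb EZ_s^2\preceq V$. For $x\ge\|V\|^{1/2}+r/3$,
$$\Pr\Big(\Big\|\sum_sZ_s\Big\|\ge x\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\left(-\frac{x^2/2}{\|V\|+rx/3}\right).$$

**Lemma A.2 (Tutte, 1961; Nash-Williams, 1961).** A multigraph has two edge-disjoint spanning trees if and only if every partition of its vertices into $h$ classes has at least $2(h-1)$ edges between different classes.

If every cut has at least four edges, a partition into $h\ge2$ classes has at least $2h$ such edges. The two trees therefore still exist after any two edges are deleted.

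**Lemma A.3 (Coincidence point).** Let $\Theta$ be a nonempty compact convex subset of a Euclidean space. Let $f$ be affine and $g$ continuous on $\Theta$, with $g(\Theta)\subseteq f(\Theta)$. Then $f(\theta)=g(\theta)$ for some $\theta\in\Theta$.

*Proof.* The correspondence $\theta\mapsto\{\theta'\in\Theta:f(\theta')=g(\theta)\}$ has a closed graph and nonempty convex values. It has a fixed point by the theorem of Kakutani (1941). ∎

**Lemma A.4 (Saturation).** The pair $(A,C)$ is saturated if and only if $P_iP_j+P_jP_i\in\mathcal L$ for all $i,j$.

*Proof.* The spans of the blocks are mutually orthogonal. Saturation says that $\mathcal L$ consists of all symmetric matrices that are block diagonal for this decomposition. That space is closed under $BB'+B'B$.

Conversely, suppose $\mathcal L$ is closed under this product, and put $E_{ij}=a_ia_j^\top+a_ja_i^\top$. Since $P_iP_j+P_jP_i=(a_i^\top a_j)E_{ij}$, we have $E_{ij}\in\mathcal L$ for adjacent rows. Now let $i$ and $l$ lie in one block at distance at least two, and let $j$ precede $l$ on a shortest path from $i$. Then $a_i^\top a_l=0$, so
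$$E_{ij}P_l+P_lE_{ij}=(a_j^\top a_l)E_{il}.$$
By induction on the distance, $E_{il}\in\mathcal L$ for all $i,l$ in one block. These matrices span the symmetric matrices on that block. ∎

## B Diagonal Dominance of the Exact Correction

For a $d\times d$ matrix $B$, define the norm
$$\|B\|_\diamond=\min\Big\{\tau:\ B=\sum_{i,j}b_{ij}u_iu_j^\top,\ \ \sum_j|b_{ij}|\le\tau\ell_i,\ \ \sum_i|b_{ij}|\le\tau\ell_j\Big\}.$$
It is finite because $A$ has rank $d$. Cauchy–Schwarz and $\Sigma\preceq I$ give $\|B\|\le\|B\|_\diamond$. If $B$ is symmetric, the coefficients can be taken symmetric.

**Definition B.1 (Admissible row).** A random vector $y$ is *admissible* if it is determined by a random label $t$ from a finite set through
$$y=\sqrt{s_t}\,v_t,\qquad0\le s_t\le r,\qquad v_t=\tfrac12\big(u_{i(t)}+\sigma_tu_{j(t)}\big),\qquad\sigma_t=\pm1,$$
and the masses $\nu_t=m\Pr(t)s_t$ satisfy
$$\sum_t\nu_t\,\frac{\mathbf 1_{i(t)=i}+\mathbf 1_{j(t)=i}}2\le2\ell_i\quad\text{for every }i.\tag{4}$$

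Under reweighted sampling with $w_i\le2$, a row of $SA$ is admissible with $v_i=u_i$ and $\nu_i=w_i\ell_i$. Under paired sampling, it is admissible with $s_t=2D/m$ for the pairs, and the left side of (4) equals $(1+p)\ell_i$.

Let $y_1,\dots,y_m$ be i.i.d. copies of an admissible $y$, and put
$$M=m\,\mathbb E[yy^\top],\qquad X=\sum_{s=1}^my_sy_s^\top-M .$$
Since $v_tv_t^\top\preceq\frac12(u_{i(t)}u_{i(t)}^\top+u_{j(t)}u_{j(t)}^\top)$, condition (4) gives
$$\|v_t\|\le1,\qquad M=\sum_t\nu_tv_tv_t^\top\preceq2I,\qquad\sum_t\nu_t\le2D.\tag{5}$$
Expanding each $v_t$ and using (4) also shows that
$$\Big\|\sum_{t,t'}b(t,t')v_tv_{t'}^\top\Big\|_\diamond\le2\tau\quad\text{if}\quad\sum_{t'}|b(t,t')|\le\tau\nu_t\ \text{ and }\ \sum_t|b(t,t')|\le\tau\nu_{t'}.\tag{6}$$

A partition $\mathcal P$ of $[k]$ is *connected* if no proper nonempty interval of $[k]$ is a union of its parts. For any partition $\mathcal P$, define a matrix $c_{\mathcal P}$ from the classical joint cumulants of the entries of $X$:
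$$(c_{\mathcal P})_{\alpha_0\alpha_k}=\sum_{\alpha_1,\dots,\alpha_{k-1}}\ \prod_{V\in\mathcal P}\operatorname{cum}\big(X_{\alpha_{l-1}\alpha_l}:l\in V\big).$$
Let $\kappa_k$ be the sum of $c_{\mathcal P}$ over the connected partitions of $[k]$. In particular, $\kappa_1=0$.

**Proposition B.2 (The exact correction).** There are absolute constants $c_0,c>0$ with the following property. Let $y$ be admissible and $r\log(2m)\le c_0$. Let $\zeta$ be an event determined by the labels, with
$$\{\|X\|\le1/200\}\subseteq\zeta\subseteq\{\|X\|\le1/40\}.\tag{7}$$
Then $\Pr(\zeta)\ge1-e^{-c/r}$, and there is a symmetric matrix $\Delta_*$ with
$$\mathbb E_\zeta(I+\Delta_*+X)^{-1}=I .$$
It has the following properties, with absolute implied constants.

1. If $\|\Delta\|\le1/10$, then $\|\Delta-\Delta_*\|\le2\,\|\mathbb E_\zeta(I+\Delta+X)^{-1}-I\|$.
2. $\|\Delta_*\|_\diamond=O(r)$ and $\|\Delta_*-(\kappa_2-\kappa_3+\kappa_4)\|_\diamond=O(r^{5/2})$.
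3. For reweighted sampling, $\Delta_*=\sum_ic_iP_i+B$ with $\max_i|c_i|=O(r)$ and $\|B\|\le O(\vartheta r)+e^{-c/r}$. If $(A,C)$ is also saturated, then $\Delta_*\in\mathcal L$.
4. If the vectors $v_t$ and the set of label sequences forming $\zeta$ are fixed, then $\Delta_*$ is continuous in the numbers $\Pr(t)$ and $s_t$.

The proof has four steps.

### B.1 A Series for the Exact Solution

Consider the equation $\mathbb E(I+\Delta+zX)^{-1}=I$ for a formal series $\Delta=\sum_{k\ge1}\Delta_kz^k$. It is equivalent to
$$\Delta=-z\,\mathbb EX+\sum_{j\ge2}(-1)^j\,\mathbb E(\Delta+zX)^j.\tag{8}$$
This determines the coefficients recursively, and they are symmetric.

By induction, $\Delta_k$ is a signed sum of $\omega_k$ *words*
$$\mathbb E\big[X^{(j_1)}\cdots X^{(j_k)}\big],$$
where the $X^{(j)}$ are independent copies of $X$. Each inner expectation in (8) is represented by fresh copies. The list of signed words does not depend on the law of $X$.

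The generating function $\Omega(z)=\sum_k\omega_kz^k$ solves $\Omega=z+\sum_{j\ge2}(\Omega+z)^j$. At $z=1/20$, the right side is increasing in $\Omega$ and maps $[0,1/10]$ into itself. Iterating from zero gives
$$\Omega(1/20)\le1/10,\qquad\omega_k\le20^k.\tag{9}$$

Let $\Delta_k^\zeta$ be the coefficients for the law of $X$ conditioned on $\zeta$. By (7), $\|\Delta_k^\zeta\|\le\omega_k40^{-k}$. Hence
$$\Delta_*=\sum_{k\ge1}\Delta_k^\zeta$$
converges absolutely, has norm at most $1/10$, and solves the conditioned equation at $z=1$.

The convergence is uniform in the parameters, which proves property 4. Under reweighted sampling, every word is block diagonal. So $\Delta_*$ is symmetric and block diagonal, and in the saturated case it lies in $\mathcal L$.

For property 1, let $\Phi(\Delta)=\Delta+\mathbb E_\zeta(I+\Delta+X)^{-1}-I$. This is the right side of the conditioned equation (8) at $z=1$. If $\|\Delta\|\le1/10$, then $\|\Delta+X\|\le1/8$ on $\zeta$. On this ball, $\Phi$ therefore has Lipschitz constant at most $\sum_{j\ge2}j\,8^{1-j}<1/2$. Since $\Phi(\Delta_*)=\Delta_*$, we get $\|\Delta-\Delta_*\|\le2\|\Phi(\Delta)-\Delta\|$.

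### B.2 Only Connected Partitions Remain

For the unconditioned law, we claim that
$$\Delta_k=(-1)^k\kappa_k.\tag{10}$$
Substitute $\Delta=\sum_k(-z)^k\kappa_k$ into $\mathbb E\sum_{j\ge0}(-\Delta-zX)^j$, and expand the moments of $X$ into cumulants. For $k\ge1$, the coefficient of $(-z)^k$ is
$$\sum_{\mathcal P}c_{\mathcal P}\sum_{\mathcal F}(-1)^{|\mathcal F|}.$$
Here $\mathcal P$ runs over all partitions of $[k]$. The family $\mathcal F$ records the positions of the factors $\Delta$. It consists of disjoint intervals, each a union of parts on which $\mathcal P$ is connected.

The eligible intervals are exactly the minimal nonempty intervals that are unions of parts. At least one exists. Two distinct ones are disjoint, because their intersection is again an interval and a union of parts. So $\mathcal F$ runs over all subsets of a nonempty set, and the inner sum is zero. This proves (10).

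### B.3 Two Spanning Trees

We show that
$$\|\kappa_k\|_\diamond\le(64kr)^{k/2}\qquad\text{for }2\le k\le1/r.\tag{11}$$

Fix a connected partition $\mathcal P$ of $[k]$. It has no singleton, so $|\mathcal P|\le k/2$. Each cumulant of $X$ in $c_{\mathcal P}$ is then $m$ times the corresponding cumulant of $yy^\top$. Expressing these cumulants through moments gives
$$c_{\mathcal P}=\sum_{\mathcal R\text{ refining }\mathcal P}\ \Big(\prod_{V\in\mathcal P}(-1)^{n_V-1}(n_V-1)!\Big)\,T_{\mathcal R},$$
where $n_V$ is the number of parts of $\mathcal R$ inside $V$, and
$$T_{\mathcal R}=m^{|\mathcal P|-|\mathcal R|}\sum_{(t_W)}\ \prod_{W\in\mathcal R}\nu_{t_W}s_{t_W}^{|W|-1}\ \prod_{l=1}^{k-1}\big(v_{t(l)}^\top v_{t(l+1)}\big)\ v_{t(1)}v_{t(k)}^\top.\tag{12}$$
The sum assigns one label $t_W$ to each part $W\in\mathcal R$, and $t(l)$ is the label of the part containing $l$.

**The trees.** Form a multigraph on the parts of $\mathcal P$ with edges $(1,2),\dots,(k-1,k),(k,1)$. By connectedness, a proper nonempty union of parts is neither an interval nor the complement of one. It therefore consists of at least two arcs of the cycle. So every cut has at least four edges. By Lemma A.2, there are two edge-disjoint spanning trees that avoid the edge $(k,1)$.

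View their edges as edges between parts of $\mathcal R$. Inside each $V\in\mathcal P$, join the $n_V$ parts of $\mathcal R$ by a path of *auxiliary* edges, and add these edges to both trees. We obtain spanning trees $\mathcal T_1,\mathcal T_2$ on the vertex set $\mathcal R$. They share only the $|\mathcal R|-|\mathcal P|$ auxiliary edges.

Give an ordinary edge the kernel $g(t,t')=|v_t^\top v_{t'}|\le1$, and give an auxiliary edge the kernel $g(t,t')=D^{-1/2}$. By (5), both satisfy
$$\sum_{t'}\nu_{t'}\,g(t,t')^2\le2\quad\text{for every }t.\tag{13}$$

**The row sums.** Use $s_t\le r$ and $1/m\le r/D$, and bound the ordinary edges outside the trees by one. The absolute value of the scalar coefficient in (12) is then at most
$$r^{k-|\mathcal P|}\prod_W\nu_{t_W}\prod_{e\in\mathcal T_1}g_e\prod_{e\in\mathcal T_2}g_e .$$
Fix the label $t(1)=t$, and root both trees at its vertex. Sum over the other labels. By Cauchy–Schwarz, the result is at most
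$$r^{k-|\mathcal P|}\,\nu_t\prod_{h=1}^2\Big(\sum\ \prod_{W\ne\text{root}}\nu_{t_W}\prod_{e\in\mathcal T_h}g_e^2\Big)^{1/2}\le r^{k-|\mathcal P|}\,\nu_t\,2^{|\mathcal R|-1}.\tag{14}$$
The last step sums out the leaves one at a time, using (13). The same argument applies with $t(k)$ fixed. By (6),
$$\|T_{\mathcal R}\|_\diamond\le2^k\,r^{k-|\mathcal P|}.\tag{15}$$

**The count.** For one part $V$, the sum of $(n_V-1)!$ over its partitions is at most the number of ordered partitions of $V$. That number is at most $2^{|V|}|V|!$. Also, the sum of $\prod_V|V|!$ over all partitions of $[k]$ into $b$ parts is the Lah number $\binom{k-1}{b-1}k!/b!$. Therefore
$$\|\kappa_k\|_\diamond\le4^k\sum_{b\le k/2}\binom{k-1}{b-1}(kr)^{k-b}\le8^k(kr)^{k/2}.$$
This proves (11).

**A refinement for reweighted sampling.** Here the labels are row indices. If $1$ and $k$ lie in the same part of $\mathcal R$, then (14) gives $T_{\mathcal R}=\sum_ic_iP_i$ with $|c_i|\le2^kr^{k-|\mathcal P|}$.

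Otherwise, we can find an ordinary edge $e_0\ne(k,1)$ that joins distinct parts of $\mathcal R$ and belongs to neither tree.

- If $|\mathcal P|\ge2$, choose $e_0$ between distinct parts of $\mathcal P$, and delete it together with $(k,1)$ before applying Lemma A.2.
- If $|\mathcal P|=1$, the trees contain no ordinary edges. Some edge $(l,l+1)$ joins distinct parts of $\mathcal R$, because $1$ and $k$ lie in different parts.

Keep $g_{e_0}^2$ in the first factor of (14). Let $W$ be an endpoint of $e_0$ that is not an ancestor of the other endpoint in $\mathcal T_1$. Sum out the descendants of $W$, and then $W$ itself. That last sum has the form
$$\sum_j\nu_j\,g(i,j)^2\,(u_j^\top u_{i'})^2\le2\vartheta^2 .$$
For an ordinary parent edge, this follows from Cauchy–Schwarz and the definition of $\vartheta$. For an auxiliary parent edge, it follows from (5) and $1/D\le\vartheta^2$. So (15) gains a factor $\vartheta$, and the same count gives
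$$\kappa_k=\sum_ic_{k,i}P_i+B_k,\qquad|c_{k,i}|\le(64kr)^{k/2},\qquad\|B_k\|\le\vartheta\,(64kr)^{k/2}.\tag{16}$$

### B.4 The Effect of Conditioning

Apply Lemma A.1 with $V=r(M+e_1e_1^\top)$. By (5), $r\le\|V\|\le3r$ and $\operatorname{tr}V/\|V\|\le2m$. Changing two rows changes $X$ by at most $2r$ in norm. So there is an absolute $c_2>0$ such that, for small enough $c_0$,
$$\Pr(\|X\|>x)\le e^{-c_2x/r}\qquad\text{for }x\ge1/200,\tag{17}$$
even conditionally on the labels of any two rows.

Under the same conditioning, $\zeta$ fails with probability at most $\eta=e^{-c_2/(200r)}$. Integrating (17) also gives
$$\mathbb E\max(1,\|X\|)^{2k}\le2\qquad\text{for }k\le c_2/(4r).\tag{18}$$

We next bound a single word in the norm $\|\cdot\|_\diamond$. Let $G$ be a random matrix depending on the copies $X^{(j)}$ and their labels. Suppose the conditional mean of $\|G\|$, given the labels of any two rows, is at most $\gamma$. Then
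$$\big\|\mathbb E[X^{(j)}GX^{(j')}]\big\|_\diamond\le8m\gamma.\tag{19}$$
To see this, represent the mean $M$ in each outer factor by $m$ further independent rows. The expectation becomes a signed sum of $4m^2$ terms $\mathbb E[y\,(y^\top G\tilde y)\,\tilde y^\top]$, where $y$ and $\tilde y$ are rows, possibly the same row. Each term has the form (6) with
$$|b(t,t')|\le\Pr(t,t')\,s_ts_{t'}\gamma .$$
Thus we may take $\tau=r\gamma/m$, and (19) follows. The same argument gives $\|\mathbb E[GX]\|_\diamond\le4\gamma$ for scalar $G$, which covers words of length one.

A conditioned word of length $k$ equals the unconditioned word with the density
$$\psi=\prod_j\frac{\mathbf 1_{\zeta^{(j)}}}{\Pr(\zeta)}$$
inserted. The product runs over the at most $k$ copies in the word. Put $L=\lfloor c_1/r\rfloor$, where $c_1$ is a small absolute constant.

*Orders $k\le L$.* For small $c_0$ we have $k\eta\le1/4$. If all the events hold, then $|\psi-1|\le2k\eta$, and otherwise $|\psi-1|=1$. So the conditional mean of $(\psi-1)^2$ is at most $2k\eta$. Take
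$$G=(\psi-1)X^{(j_2)}\cdots X^{(j_{k-1})}.$$
Hölder's inequality and (18) give $\gamma\le2\sqrt{k\eta}$. By (9), (10) and (19),
$$\|\Delta_k^\zeta-(-1)^k\kappa_k\|_\diamond\le16m\,20^k\sqrt{k\eta}.$$

*Orders $k>L$.* Take $G=\psi X^{(j_2)}\cdots X^{(j_{k-1})}$. By (7), $\|G\|\le1.1^k\,40^{2-k}$. Hence $\|\Delta_k^\zeta\|_\diamond=O(m\cdot0.55^k)$.

Choose $c_1$ small in terms of $c_2$, and then $c_0$ small in terms of both. Summing the two estimates gives
$$\Big\|\Delta_*-\sum_{k=2}^L(-1)^k\kappa_k\Big\|_\diamond\le e^{-c/r}.\tag{20}$$
We may assume $64Lr\le1/16$. Then $(64kr)^{k/2}\le(64kr)^{j/2}4^{j-k}$ for $j\le k\le L$. So the sum of the bounds (11) over $j\le k\le L$ is $O(r^{j/2})$ for $j=2$ and $j=5$. Property 2 now follows from (11) and (20), and property 3 from (16) and (20). This proves Proposition B.2. ∎

## C Proofs of the Exact Debiasing Results

### C.1 Proof of Theorem 3.5

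Since $\delta\le m^{-3}$, a large $C_0$ ensures that $r\log(2m)\le c_0$ and $e^{-c/r}\le\delta$.

For a signed coupling $\mu$, expanding the outer product of a paired row gives
$$M=\Sigma+f(\mu),\qquad f(\mu)=pD\;\mathbb E_\mu[\sigma u_iu_j^\top].$$
The sketched Hessian is therefore $I+f(\mu)+X$. Let $\Theta$ be the set of signed couplings with $\|f(\mu)\|\le1/1000$. It is compact and convex. It is nonempty because it contains every coupling with an independent uniform sign.

The event (1) is $\{\|f(\mu)+X\|\le1/100\}$, so it satisfies (7) on $\Theta$. As a set of label sequences, it does not depend on $\mu$. Proposition B.2 gives a continuous map $\mu\mapsto\Delta_*(\mu)$ on $\Theta$. For large $C_0$ and $C_1$,
$$\|\Delta_*(\mu)\|_\diamond\le\min\{p,1/1000\}.$$

We claim that $\Delta_*(\mu)\in f(\Theta)$. Write $\Delta_*(\mu)=p\sum_{i,j}b_{ij}u_iu_j^\top$, with $b$ symmetric and $\sum_j|b_{ij}|\le\ell_i$. Define $\mu'$ as follows.

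- Put mass $|b_{ij}|/D$ on $(i,j,\operatorname{sign}b_{ij})$.
- For each $i$, split the remaining mass $(\ell_i-\sum_j|b_{ij}|)/D$ equally between $(i,i,+1)$ and $(i,i,-1)$.

Then $\mu'$ is a signed coupling with $f(\mu')=\Delta_*(\mu)$, and so $\mu'\in\Theta$.

By Lemma A.3, some $\mu\in\Theta$ satisfies $f(\mu)=\Delta_*(\mu)$. For this coupling, $\mathbb E_\zeta Q=I$. Finally, $Q\preceq\frac{100}{99}I$ on $\zeta$. ∎

### C.2 Proof of Proposition 3.3

Let $\Theta=\{w:\|w-\mathbf 1\|_\infty\le\tau\}$, where $\tau=C_2(1+\Gamma\vartheta)r$ and $C_2$ is a large absolute constant. For $C_0$ large in terms of $C_2$, we have
$$\tau\le1/1000,\qquad r\log(2m)\le c_0,\qquad e^{-c/r}\le\min\{\delta,\,r/\Gamma\}.$$
The sketched Hessian is $I+f(w)+X$, with $f(w)=\sum_i(w_i-1)P_i$.

Let $X^0$ denote $X$ evaluated at $w=\mathbf 1$, so that $\zeta=\{\|X^0\|\le1/100\}$. For $\|w-\mathbf 1\|_\infty\le1/1000$,
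$$\|X-X^0\|\le(2+\|X^0\|)/1000 .$$
This implies (7), and $Q\preceq2I$ on $\zeta$.

By Proposition B.2(3), $\Delta_*(w)=\sum_ic_iP_i+B$ with $B\in\mathcal L$. By the definition of $\Gamma$, the matrix $B$ is a combination of the $P_i$ with coefficients at most $\Gamma\|B\|\le O(\Gamma\vartheta r)+r$. Hence $\Delta_*(w)\in f(\Theta)$. Lemma A.3 gives weights with $f(w)=\Delta_*(w)$, and for these weights $\mathbb E_\zeta Q=I$. ∎

### C.3 Proof of Corollary 3.4

Let $G$ be the Gaussian matrix before the change of coordinates, with rows $g_i^\top$. Standard Gaussian estimates (Vershynin, 2018) show that, with probability at least $0.995$,
$$\Big\|\frac{G^\top G}n-I\Big\|=O\Big(\sqrt{\frac dn}\Big),\qquad\max_i\|g_i\|^2=O(d+\log n),\qquad\max_{i\ne j}\frac{|g_i^\top g_j|}{\|g_i\|\|g_j\|}=O\Big(\sqrt{\frac{\log n}d}\Big).$$
Since $n\ge C_0d^2$, both $\max_i\ell_i$ and $\max_{i\ne j}(u_i^\top u_j)^2$ are $O(\log n/d)$. Together with $\sum_j\ell_j(u_i^\top u_j)^2=1$, this gives $\vartheta^2=O(\log n/d)$.

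The quadratic forms $\phi(g)=g^\top Tg$, with $T$ symmetric, form a space of dimension at most $d^2$. They satisfy $\|\phi\|_{L^2}\ge\|T\|_F$. Gaussian hypercontractivity gives $\mathbb E|\phi|\ge c_3\|\phi\|_{L^2}$ for an absolute $c_3>0$. Symmetrization and contraction give
$$\mathbb E\sup_{\|\phi\|_{L^2}\le1}\Big|\frac1n\sum_i|\phi(g_i)|-\mathbb E|\phi|\Big|\le\frac{4d}{\sqrt n}.$$
So, with probability at least $0.995$, we have $\frac1n\sum_i|g_i^\top Tg_i|\ge\frac{c_3}2\|T\|_F$ for all symmetric $T$. After the change of coordinates,
$$\sum_i|a_i^\top Ta_i|\ge\frac{c_3}4\|T\|_F\ge\frac{c_3}{4\sqrt d}\|T\|_*,$$
where $\|\cdot\|_*$ is the nuclear norm.

The left side is the support function of $\{\sum_ic_iP_i:\|c\|_\infty\le1\}$, and $\|T\|_*$ is the support function of the spectral unit ball. Hence $\mathcal L$ contains all symmetric matrices, and $\Gamma=O(\sqrt d)$. Thus $\Gamma\vartheta=O(\sqrt{\log n})$, and Proposition 3.3 applies. ∎

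## D Proofs of Theorem 3.1 and Corollary 3.2

Theorem 3.1(1) is Proposition 3.3 with $\delta=m^{-3}$. For the converse, we first identify the obstruction. Constants in this section may depend on $A$, $C$, $\pi$ and $K_0$.

**Lemma D.1 (Obstruction).** Suppose that, along a sequence $m\to\infty$, weights $w^{(m)}\to\mathbf 1$ give $(o(m^{-2}),m^{-3})$-unbiased estimators. Then
$$\Sigma^2\in\mathcal L\qquad\text{and}\qquad K_\pi+J_\pi\in\mathcal L.\tag{21}$$
Here $J_\pi$ is an affine function of $(1/\pi_1,\dots,1/\pi_n)$ determined by $(A,C)$, and $J_\pi\in\mathcal L$ when $C=0$. If the $P_i$ are linearly independent, the hypothesis $w^{(m)}\to\mathbf 1$ is automatic.

*Proof.* We prove the last assertion first. With probability tending to one, each row $i$ is drawn $(1\pm m^{-1/3})m\pi_i$ times. On that event, the sketched Hessian lies between $(1\pm m^{-1/3})(M+C)$, for any nonnegative weights. Since $Q$ is bounded on the event in Definition 2.3, near-unbiasedness forces $(M+C)^{-1}\to I$. Thus $\sum_i(w_i-1)P_i\to0$, and linear independence gives $w\to\mathbf 1$.

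Now assume $w\to\mathbf 1$, and put $\Delta=M-\Sigma\in\mathcal L$. As in Section C.2, Proposition B.2 applies to the event (1) for large $m$. That event and the event in the hypothesis each fail with probability at most $m^{-3}$, and $Q$ is bounded on each. The two conditional means of $Q$ therefore differ by $O(m^{-3})$. Properties 1 and 2 give
$$\Delta=\kappa_2-\kappa_3+\kappa_4+o(m^{-2}).\tag{22}$$

Let $Y=w_iP_i/\pi_i$ with $i\sim\pi$, and let $Y'$ be an independent copy. For $k\le4$, the only connected partition with more than one part is $\{\{1,3\},\{2,4\}\}$. Hence
$$\kappa_2=\frac{\mathbb EY^2-M^2}m,\qquad\kappa_3=\frac{\mathbb E(Y-M)^3}{m^2},$$
$$\kappa_4=\frac{\mathbb E[(Y-M)(Y'-M)(Y-M)(Y'-M)]}{m^2}+O(m^{-3}).$$
Every positive power of $Y$ lies in $\mathcal L$. Put $V=\sum_i\ell_iP_i/\pi_i\in\mathcal L$. By (22), $m\Delta\to V-\Sigma^2$. Since $\Delta\in\mathcal L$, this shows $\Sigma^2\in\mathcal L$.

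Now multiply (22) by $m^2$ and work modulo $\mathcal L$. The three terms behave as follows.

- $m^2\kappa_2\equiv-m(M^2-\Sigma^2)$, which tends to $-\Sigma(V-\Sigma^2)-(V-\Sigma^2)\Sigma$.
- After dropping $\mathbb EY^3\in\mathcal L$, the limit of $m^2\kappa_3$ is affine in the $1/\pi_i$.
- In $m^2\kappa_4$, the term $\mathbb E[YY'YY']$ tends to $K_\pi$. The other terms have limits that are affine in the $1/\pi_i$.

Collecting the affine terms into $J_\pi$ proves (21). If $C=0$, then $\Sigma=I\in\mathcal L$, and $J_\pi$ is a linear combination of $I$ and $V$. ∎

**Proof of Theorem 3.1(2).** By Lemma D.1, it suffices to show that (21) holds only on a null set of $\pi$ when $(A,C)$ is not saturated. Suppose it holds on a set of positive measure. The projection of $K_\pi+J_\pi$ onto $\mathcal L^\perp$ is a rational function of $\pi$, so it vanishes on the whole open simplex.

Assume $n\ge3$ and fix $i\ne j$. Let $\pi_i=\pi_j=x\to0$, with the other entries bounded away from zero, and multiply the projection by $x^2$. The diagonal terms of (2) lie in $\mathcal L$. The limit therefore gives
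$$(a_i^\top a_j)^3\,(a_ia_j^\top+a_ja_i^\top)\in\mathcal L .$$
Thus $P_iP_j+P_jP_i\in\mathcal L$ for all $i,j$. For $n\le2$, the same conclusion follows directly from $\Sigma^2\in\mathcal L$. By Lemma A.4, $(A,C)$ is saturated, which is a contradiction. ∎

**Proof of Corollary 3.2.** Rank-one matrices span the symmetric matrices. So for $n\ge d(d+1)/2$, the $P_i$ span them for almost every $A$, and Theorem 3.1(1) applies.

Let $d<n<d(d+1)/2$, which forces $d\ge3$. By Lemma D.1, it suffices to show that $P_1,\dots,P_n,K_\pi$ are linearly independent for almost every $A$. In the original coordinates, these matrices are rational functions of $A$. One example for each $(n,d)$ is therefore enough.

First let $n=d+1$. Choose a unit vector $z\in\mathbb R^n$ with distinct positive entries and all $z_i^2<1/2$. Let the columns of $A$ be an orthonormal basis of $z^\perp$, so that $AA^\top=I-zz^\top$. The Gram matrix of the $P_i$ is
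$$\operatorname{diag}(1-2z_i^2)+(z_i^2z_j^2)_{i,j}.$$
It is positive definite, so the $P_i$ are independent.

Put $x=e_1/z_1-e_2/z_2$ and $x'=e_3/z_3-e_4/z_4$. Both vectors lie in $z^\perp$. The matrix $T=A^\top(xx'^\top+x'x^\top)A$ satisfies $a_i^\top Ta_i=0$ for all $i$, so $T\perp\mathcal L$. On the other hand,
$$\operatorname{tr}(TK_\pi)=-2(h_1-h_2)(h_3-h_4),\qquad h_i=z_i^2/\pi_i .$$
Uniform sampling has $h_i=nz_i^2$, and leverage score sampling has $h_i=dz_i^2/(1-z_i^2)$. In both cases the $h_i$ are distinct, so $K_\pi\notin\mathcal L$.

For larger $n$, append rows whose outer products keep this family independent. This is possible because $n+1\le d(d+1)/2$. Scale the new rows by a factor tending to zero. For both sampling rules, $K_\pi$ tends to a positive multiple of its previous value. Independence therefore holds for a small enough factor. ∎

## E Proof of Theorem 4.1

Consider one sketch, and put $Z=\Delta_*+X$. On $\zeta$ we have $\|Z\|\le1/100$, so $(Q-I)^2\preceq(100/99)^2Z^2$. Separating the single rows from the paired rows gives
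$$\mathbb EZ^2=\Delta_*^2+\mathbb EX^2\preceq\Big(p^2+(1-p)\frac{\rho D}m+p\,\frac{4D}m\Big)I\preceq1.4\,\frac{\rho D}m\,I$$
when $C_0$ is large. Since $\Pr(\zeta)\ge7/8$,
$$\mathbb E_\zeta(Q-I)^2\preceq\frac{2\rho D}m\,I .$$

After conditioning on their own embedding events, the $q$ matrices $Q_l-I$ remain independent. They have mean zero by Theorem 3.5. All cross terms in the squared error of the averaged step therefore vanish, and the first bound follows.

If $F$ is quadratic, the exact Newton step reaches $\beta^*$, and $\|g_t\|_{H^{-1}}=\|\beta_t-\beta^*\|_H$. The sketches and their events do not depend on the iterates. Applying the first bound $T$ times gives the second. ∎
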